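# The price of selecting a partition: Limits of model selection for under-sampled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haimovici and Marsili proposed to describe a sample of $M$ observations by a partition of the $S$ possible states into sets of equal probability, chosen by Bayesian model selection. We ask how far their estimate of the distribution can be improved by choosing the partition in any other way, at a fixed Dirichlet parameter $a$. The benchmark is the best estimate that depends on a state only through its frequency. For the squared error, when almost all the probability lies on states with expected frequency at most $M^{1/6}$, the price of a partition is exactly a factor two, up to terms $o(1/M)$. No rule guarantees a smaller factor for all $S$, an explicit rule that merges adjacent frequencies attains it, and merging by Bayesian evidence guarantees no finite factor. For the Kullback–Leibler loss, let $L=\log(S/M)\to\infty$ with $L\le\sqrt M$, and allow at most $M/L$ sets made only of unsampled states. The least worst-case excess loss is then $\log[L/((1+a)\log L)]+o(1)$. Finally, we construct a distribution with two probability levels that Good–Turing estimation learns with vanishing loss. For the worst labelling of its states, the loss of every such rule diverges, and that of any partition rule is at least $1/e-o(1)$.

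## 1. Introduction

Data on proteins, neural populations or language typically visit most states a few times or not at all. Empirical frequencies are then poor estimates of probabilities. A natural response is to give up the distinctions that the data do not support, by grouping states and estimating one probability per group. This reduces noise, and it yields a classification that can be interpreted.

Ref. [1] turned this idea into a method. Each partition of the states is a model, and the model with the largest Bayesian evidence is retained. The entropy of this partition gives a foundation to the notion of relevance of Ref. [2], which has since been developed into a theory of maximally informative samples [3, 4]. Its relation to the accuracy of the inferred distribution has recently been studied numerically [5].

A separate line of work, which starts with Good and Turing [6], corrects the frequencies instead of grouping them. Orlitsky and Suresh [7] compare each estimator with an oracle that knows the distribution but must treat equally frequent states alike. They show that a variant of the Good–Turing estimator [8] matches the Kullback–Leibler loss of this oracle to within $M^{-1/2}$, up to logarithmic factors, on every distribution. Against a weaker oracle, and under Poisson sampling, the optimal rate is now known to be $M^{-2/3}$ up to logarithmic factors [9]. These bounds concern unrestricted estimators, so they do not tell us what is lost by insisting on a partition.

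This paper determines that loss. The method of Ref. [1] leaves much room for improvement: one may change the prior on partitions, search more thoroughly, or replace the evidence by another criterion. We treat all these options at once, by letting the partition depend on the sample in an arbitrary way. For both the squared error and the logarithmic loss we prove a lower bound and construct a rule that attains it.

The next section defines the problem. We then show that, in the under-sampling regime, the best guarantee for a partition is twice the squared error of the oracle. Next we turn to the logarithmic loss, where the unsampled states dominate, and to an example where the true distribution is itself a partition model and yet cannot be learned by selecting one. The longer proofs are in the appendices.

## 2. The problem

Let $\hat s$ be a sample of $M$ independent draws from a distribution $p$ on a known set of $S$ states. State $s$ occurs $k_s$ times, $f_s=k_s/M$, and $m_k$ is the number of states with $k_s=k$. The frequency partition $\mathcal K$ groups the states with equal $k_s$, including those with $k_s=0$. It has at most $\sqrt{2M}+1$ sets.

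Logarithms are natural, $\|\cdot\|$ is the Euclidean norm and $D(p\|q)=\sum_sp_s\log(p_s/q_s)$. For a vector $x$ and a set of states $X$, we write $x(X)=\sum_{s\in X}x_s$.

### 2.1. Estimates based on a partition

Let $\mathcal Q=(Q_1,\dots,Q_N)$ be a partition of the states, where $Q_q$ contains $n_q$ states and $K_q$ observations. With a symmetric Dirichlet prior of parameter $a$ on the weights of the sets, the posterior mean of the distribution is [1]

$$
\hat p_s=\frac1{n_q}\,\frac{K_q+a}{M+aN},\qquad s\in Q_q. \tag{1}
$$

Throughout, $a>0$ is fixed and constants may depend on it. A *rule* is any procedure, possibly randomised, that chooses $\mathcal Q$ from the sample and returns Eq. (1). It need not be Bayesian or efficient, and it may separate states of equal frequency.

Let $\Pi$ be the orthogonal projection that replaces a vector by its average on each set of $\mathcal Q$. Then $\hat p=(1-w)\Pi f+w\nu$, where $w=aN/(M+aN)$ and $\nu_s=1/(Nn_q)$. Since $\|\nu\|^2\le1/N$,

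$$
\|\hat p-\Pi f\|\le\frac{a\sqrt N}{M}+\frac{aN}{M}\|f\|. \tag{2}
$$

Ref. [1] mostly partitions the sampled states alone, which gives the others probability zero. Eq. (2), and with it the results of Section 3, also hold for that variant.

### 2.2. A benchmark

When labels carry no information, states can only be told apart by their frequencies. Let $P_k$ be the total probability of the states seen $k$ times. The *natural oracle* of Ref. [7] is

$$
p^\circ_s=P_{k_s}/m_{k_s}.
$$

This is the model $\mathcal K$ with its true parameters. On every sample it minimises both $\|p-q\|$ and $D(p\|q)$ among the distributions $q$ that are constant on the sets of $\mathcal K$. For a given rule we consider

$$
R(p)=E\|\hat p-p\|^2,\qquad R^\circ(p)=E\|p^\circ-p\|^2,\qquad r(p)=E\big[D(p\|\hat p)-D(p\|p^\circ)\big].
$$

We call $r$ the *regret*. The raw frequencies have mean squared error $(1-\|p\|^2)/M$, so $R^\circ\le1/M$, and $1/M$ is the scale on which squared errors should be compared.

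The weight of the well sampled states is

$$
\tau(p)=\sum_{s:\,Mp_s>M^{1/6}}p_s .
$$

By the under-sampling regime we mean $\tau\to0$. It includes, for example, the power laws $p_s\propto s^{-\alpha}$ with fixed $0\le\alpha<1$ on $S\ge M$ states.

## 3. Model selection and the squared error

### 3.1. An illustrative case: all partitions are equally good

Let $p$ be drawn from the Dirichlet distribution with all parameters equal to $\beta=M/S$, and let $\pi$ be the uniform distribution. The posterior mean of $p$ is the midpoint $\bar p=(f+\pi)/2$. Every partition has $\Pi\pi=\pi$, so

$$
\Pi f-\bar p=\tfrac12(2\Pi-1)(f-\pi).
$$

The operator $2\Pi-1$ is a reflection. Hence all the estimates $\Pi f$ lie on one sphere, whose centre is the optimal estimate $\bar p$. Averaging over $p$ and the sample, every rule has the same error

$$
E\|\Pi f-p\|^2=E\|\bar p-p\|^2+\tfrac14E\|f-\pi\|^2\equiv\sigma^2. \tag{3}
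$$

The partition with one set gives $\sigma^2=E\|\pi-p\|^2=(1-1/S)/(M+1)$. The partition into single states gives $\sigma^2=E\|f-p\|^2$. Since $f$ is unbiased, $E\|f-\pi\|^2=2\sigma^2$, and so $E\|\bar p-p\|^2=\sigma^2/2$. Every partition therefore doubles the error.

**Theorem 1.** *Fix $0\le c<2$. Let $S\ge M/\log M$, and consider any rule that uses at most $2M/\log M$ sets. For large $M$ there is a distribution with $\tau(p)=0$ and*

$$
R(p)\ge c\,R^\circ(p)+\frac{1-c/2-o(1)}{M}.
$$

For $S=\lceil M/\log M\rceil$ this covers all rules. For larger $S$ it covers, in particular, all rules that merge sets of $\mathcal K$.

*Proof.* Under the prior above, $E\|f\|^2=1/S+2\sigma^2=O(\log M/M)$. Eq. (2) then gives $E\|\hat p-\Pi f\|^2=O(1/(M\log M))$. By Eq. (3), the average of $R$ is $(1+o(1))/M$. The average of $R^\circ$ is at most $\sigma^2/2$, because $\bar p$ is constant on the sets of $\mathcal K$.

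The moments of the Beta distribution satisfy $E(Mp_s)^{18}\le\beta(\beta+18)^{17}$. By Markov's inequality, $\tau>0$ has probability at most $M^{-2}(\beta+18)^{17}=o(1/M)$. Since $R\le2$, discarding this event lowers the average of $R-cR^\circ$ by at most $o(1/M)$. ∎

### 3.2. The general case

One might expect less regular distributions to be worse. A partition can only average the observed frequencies, whereas the oracle moves each of them freely. Yet the example above is the worst case, and it is enough to merge adjacent frequencies. Let $B=\lceil M^{1/6}\rceil$ and consider the following rule.

1. Draw a cutoff $\kappa$ uniformly from $\{2B+1,\dots,4B\}$. Leave the states with $k_s\ge\kappa$ in their sets of $\mathcal K$.
2. For a division of $\{0,\dots,\kappa-1\}$ into intervals $I_q$, let $Q_q=\{s:k_s\in I_q\}$, omit the empty sets, and define
$$
\Phi=\sum_q\frac{K_q}{n_q}\,(2K_q^+-K_q),\qquad K_q^+=\sum_{k\in I_q}(k+1)m_{k+1}. \tag{4}
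$$
3. Choose the division with the largest $\Phi$.

The score is a sum over intervals. Given the $m_k$, dynamic programming therefore finds its exact maximum in $O(M^{1/3})$ operations.

**Theorem 2.** *There is a constant $C$, depending only on $a$, such that for all $M$, $S$ and $p$ this rule satisfies*

$$
R(p)\le2R^\circ(p)+C\,\frac{\tau(p)+M^{-1/12}}{M}.
$$

By Theorem 1, the factor two cannot be lowered. It is not caused by our ignorance of $p$: a truncated Good–Turing estimate satisfies the same inequality with factor one. Both inequalities are proved in Appendix A.

The idea is as follows. Let $g(k)$ be the mean of $Mp_s$ over the states of frequency $k$, which is a non-decreasing function of $k$. Let $h=2g-k$ be the mirror image of the frequency through $g$. Up to fluctuations, the squared error of $\Pi k$ is $\|Mp\|^2-\langle\Pi k,h\rangle$. We merge frequencies until the averaged function $\bar h=\Pi h$ is the closest non-decreasing function to $h$. Then

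$$
\langle\Pi k,h\rangle=\langle k,\bar h\rangle\gtrsim\langle g,\bar h\rangle\ge\langle g,h\rangle .
$$

The first inequality expresses regression to the mean, and it uses the monotonicity of $\bar h$. The second uses the monotonicity of $g$. The resulting bound on the error is, on average and up to small corrections, twice the error of the oracle.

Several ingredients are borrowed. Eq. (4) is, up to sign and normalisation, the empirical risk of Ref. [10] evaluated on set averages. The passage from $h$ to $\bar h$ is isotonic regression [11], known in economics as ironing [12], and pooling to maximise a product of two conditional means is studied in Ref. [13]. A factor two also separates ideal selection of coordinates from ideal linear shrinkage [14], and a posterior draw from the posterior mean [15]. Neither of those results produces a partition into frequency intervals.

### 3.3. Special cases

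We first consider the criterion of Ref. [1]. Its algorithm starts from the frequency partition of the sampled states and merges sets as long as the evidence increases.

**Proposition 3.** *Suppose that a rule keeps the unsampled states apart, and merges frequency classes of the sampled states into a partition whose evidence is at least that of the unmerged one. Then $R(p)=(1+o(1))/M$, uniformly over all $S$ and all $p$ with $\tau(p)=0$.*

The proof is in Appendix B. To leading order, selection by evidence thus gains nothing over the raw frequencies, even if the best merger is found exactly. For the uniform distribution on $S\ge M^{5/6}$ states, where $R^\circ=0$, its error is $(1+o(1))/M$. The error of the rule of Theorem 2 is $O(M^{-13/12})$.

The second case concerns critical samples. Let $p$ be drawn, on an infinite set of states, from the Pitman–Yor process with parameters $0<d<1$ and $A>0$. Large samples then have $m_k\sim k^{-1-d}$, and the posterior mean probability of a sampled state is $(k_s-d)/(M+A)$ [16]. Take a partition of the sampled states. Expanding the square shows that the posterior mean squared error of $\Pi f$ on these states is

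$$
\frac{M-A}{M+A}\,\|f-\Pi f\|^2+\text{a term independent of }\mathcal Q .
$$

For $M<A$ a single set is optimal, and for $M>A$ no partition improves on $\mathcal K$. For this family of power laws, this supports the suggestion of Ref. [1] that $\mathcal K$ can replace the optimal partition.

## 4. Unsampled states and the logarithmic loss

The logarithmic loss is sensitive to rare states. In this section

$$
L=\log(S/M)\to\infty,\qquad L\le\sqrt M, \tag{5}
$$

which includes $S=M^b$ for every fixed $b>1$.

If the unsampled states form one set of their own, Eq. (1) gives them total probability at most $a/M$. For the uniform distribution their true weight tends to one, so the regret is at least $(1-o(1))\log M$.

Ref. [1] also considers attaching unsampled states to one or more sampled sets, and finds that this lowers the evidence. To include all these options, we call a rule *parsimonious* if at most $M/L$ of its sets contain no sampled state. The partitions of Ref. [1] have at most one such set.

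**Theorem 4.** *Under condition (5),*

$$
\inf_{\text{parsimonious rules}}\ \sup_p\ r(p)=\log\frac{L}{(1+a)\log L}+o(1).
$$

For $S=M^b$, the regret can thus be reduced from order $\log M$ to $(1+o(1))\log\log M$, and no further. For the estimator of Refs. [7, 8] it tends to zero.

The proof, in Appendix C, rests on a trade-off. The unsampled states receive appreciable probability only by sharing a set with sampled states, whose own estimates are then diluted by a factor of about $e^{-L}$. Giving up a fraction $u$ of the observations leaves a loss of about $\log(1/u)$ on the unsampled states, and creates a loss proportional to $uL$ on the diluted ones.

An optimal rule picks at random a fraction close to $(\log L)/L$ of the states seen once, and attaches to each an equal share of the unsampled states. It therefore makes the very move that the evidence rejects.

## 5. Application to a distribution with two levels

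It may seem that these losses arise because the true distribution is not a partition model with few sets. The following example shows otherwise. Take

$$
S=M^3,\qquad L=2\log M,\qquad T=\log L+\tfrac12\log\log L .
$$

Let $\lfloor M/(eT)\rfloor$ *heavy* states have probability $T/M$ each, and let the other, *light*, states share the remaining probability equally.

**Theorem 5.** *For this distribution $E\,D(p\|p^\circ)\to0$. For every rule there is a labelling of the states for which*

$$
E\,D(p\|\hat p)\ge1/e-o(1).
$$

*For every parsimonious rule there is a labelling for which $E\,D(p\|\hat p)\to\infty$.*

The proof is in Appendix D. The labelling serves only to exclude rules that have the answer built in, and it is immaterial for a rule that treats labels symmetrically. By the regret bound of Ref. [7, Theorem 9] quoted in the Introduction, a Good–Turing estimator learns this distribution with vanishing loss.

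The obstruction lies in the states seen once. Almost all of them are light, and their observations should be spread over the unsampled states. A fraction of order $e^{-T}$ are heavy, and the sample does not reveal which. Diluting these costs about $Te^{-T}L$, which diverges. The main loss of the oracle comes from the heavy states that are never seen. It is about $e^{-T}L$, which vanishes.

## 6. Conclusion

A partition does two jobs in Eq. (1). It decides which states share a probability, and it decides which observations determine that probability. Good–Turing estimation separates the two, since it estimates the states seen $k$ times from those seen $k+1$ times. Our results measure the cost of tying them together.

For the squared error in the under-sampling regime, the cost is a factor two, provided the evidence is replaced by a score such as Eq. (4). For the logarithmic loss with $S\gg M$, the cost does not vanish. This bears on a direction proposed in Ref. [1], namely to reconcile model selection with sampling processes of the Good–Turing type. By Theorem 5, no prior on partitions gives the selected model the predictive accuracy of Good–Turing estimation.

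The lower bounds concern a single selected partition and a fixed $a$. They do not cover averages over partitions, or priors on the weights that adapt to the data. We also do not claim that the constant $1/e$, or the exponents $1/6$ and $1/12$, are optimal.

## Appendix A. Merging adjacent frequencies attains the factor two

We use two standard tools [17]. The Efron–Stein inequality states that $\operatorname{Var}Z\le\frac12\sum_iE(Z-Z^{(i)})^2$, where $Z^{(i)}$ is obtained by redrawing the $i$th observation. The Chernoff bounds state that a binomial variable $X$ of mean $\mu$ satisfies $P\{X\le\mu/2\}\le e^{-\mu/8}$, and that $P\{X\ge2B\}\le e^{-B/3}$ if $\mu\le B$.

Put $\theta=Mp$ and $t=Mp^\circ$. By increasing $C$, we may assume that $8B<M$. We condition on $\kappa$ until the last step.

**Fluctuations.** Let $\Lambda=\{s:\theta_s\le8B\}$, and let $G$ be the event that every state with $k_s\le4B$ is in $\Lambda$. At most $M$ states lie outside $\Lambda$, so $P(G^c)\le Me^{-B}$. For $j\le\kappa$ define

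$$
\Theta_j=\sum_{s\in\Lambda}\theta_s\mathbf 1\{k_s=j\},\qquad m'_j=\sum_{s\in\Lambda}\mathbf 1\{k_s=j\},\qquad g(j)=\frac{E\Theta_j}{Em'_j},
$$

with $g=0$ if $p(\Lambda)=0$. Thus $g(j)\in[0,8B]$ is the mean of $\theta_s$ on $\Lambda$ with weights $p_s^j(1-p_s)^{M-j}$. Increasing $j$ by one multiplies these weights by $p_s/(1-p_s)$, which increases with $\theta_s$. Hence $g$ is non-decreasing. Let

$$
\mathcal E=\sum_{j<\kappa}\Big(|\Theta_j-g(j)m'_j|+|\Theta_j-(j+1)m'_{j+1}|\Big).
$$

The differences of the first kind have mean zero. For the second kind,

$$
E[(j+1)m'_{j+1}]=\sum_{s\in\Lambda}\theta_s\,P\{\mathrm{Bin}(M-1,p_s)=j\}.
$$

The laws $\mathrm{Bin}(M,p_s)$ and $\mathrm{Bin}(M-1,p_s)$ are at $\ell_1$ distance at most $2p_s$. So the absolute values of the means add up to at most $2\sum_{s\in\Lambda}\theta_sp_s\le16B$.

Redrawing one observation changes a bounded number of the $2\kappa$ differences, each by $O(B)$. By the Efron–Stein inequality, their variances add up to $O(MB^2)$. The Cauchy–Schwarz inequality gives

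$$
E\,\mathcal E=O(B^{3/2}\sqrt M). \tag{A.1}
$$

**A bound for each sample.** Assume $G$, so that $m'_j=m_j$ for $j\le\kappa$. In this step, norms and scalar products run over $V=\{s:k_s<\kappa\}$, and a function $\varphi$ on $\{0,\dots,\kappa-1\}$ is identified with the vector $\varphi(k_s)$. Put $\Delta=B(\mathcal E+\kappa m_\kappa)$. For $|\varphi|\le16B$, the definition of $\mathcal E$ gives

$$
\langle\varphi,\theta\rangle=\langle\varphi,g\rangle+O(\Delta), \tag{A.2}
$$

$$
\langle\varphi,\theta\rangle=\sum_{j<\kappa}\varphi(j)(j+1)m_{j+1}+O(\Delta). \tag{A.3}
$$

We also have the identity

$$
\langle\varphi,k\rangle-\sum_{j<\kappa}\varphi(j)(j+1)m_{j+1}=\sum_{j=1}^{\kappa-1}[\varphi(j)-\varphi(j-1)]\,jm_j-\varphi(\kappa-1)\,\kappa m_\kappa .
$$

If $\varphi$ is non-decreasing, the last sum is non-negative, and Eqs. (A.2) and (A.3) yield

$$
\langle\varphi,k\rangle\ge\langle\varphi,g\rangle-O(\Delta). \tag{A.4}
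$$

For a division into intervals, $\Pi k$ is the function equal to $K_q/n_q<4B$ on $I_q$. We set it to zero on the omitted intervals. By Eq. (A.3),

$$
\|\Pi k-\theta\|^2=\|\theta\|^2-\langle\Pi k,2\theta-k\rangle=\|\theta\|^2-\Phi+O(\Delta). \tag{A.5}
$$

The error of the selected division is therefore within $O(\Delta)$ of that of the best division, and it suffices to exhibit one good division.

Let $h=2g-k$, so that $|h|\le16B$. Let $\bar h$ be the projection of $h$ on the closed convex cone of non-decreasing functions of $k_s$. Then $\langle\varphi,h-\bar h\rangle\le0$ for every $\varphi$ in the cone, and in particular for $\varphi=g$.

The level sets of $\bar h$ define a division into intervals. A small shift of $\bar h$ on one level set, in either direction, stays in the cone. Hence $h-\bar h$ sums to zero on each level set, which means that $\bar h=\Pi h$. In particular $|\bar h|\le16B$, and $\bar h$ extends monotonically, with the same bound, to the frequencies that do not occur. For this division,

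$$
\begin{aligned}
\langle\Pi k,2\theta-k\rangle&=\langle\Pi k,h\rangle+O(\Delta)&&\text{by (A.2)}\\
&=\langle k,\bar h\rangle+O(\Delta)&&\text{since }\bar h=\Pi h\\
&\ge\langle g,\bar h\rangle-O(\Delta)&&\text{by (A.4)}\\
&\ge\langle g,h\rangle-O(\Delta)&&\text{since }g\text{ is in the cone}\\
&\ge2\langle\theta,g\rangle-\langle\theta,k\rangle-O(\Delta)&&\text{by (A.2) with }\varphi=h .
\end{aligned}
$$

Now $t$ is the projection of $\theta$ on the functions of $k_s$, and $t\le8B$ on $V$. Eq. (A.2) with $\varphi=t$ gives $\langle\theta,g\rangle=\langle t,g\rangle=\|t\|^2+O(\Delta)$. We substitute in Eq. (A.5) and use $\|\theta\|^2-\|t\|^2=\|\theta-t\|^2$. The selected division then satisfies

$$
\|\Pi k-\theta\|^2\le2\|\theta-t\|^2+\langle\theta,k-\theta\rangle+O(\Delta). \tag{A.6}
$$

**Expected values.** The middle term of Eq. (A.6) has mean

$$
\sum_s\theta_s\operatorname{Cov}\big(k_s,\mathbf 1\{k_s<\kappa\}\big)\le0,
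$$

because the indicator is a non-increasing function of $k_s$. This term and the error itself are always $O(M^2)$, so the event $G^c$ contributes $O(M^3e^{-B})$.

For $\theta_s\le B$ we have $E[k_s\mathbf 1\{k_s>2B\}]=\theta_sP\{\mathrm{Bin}(M-1,p_s)\ge2B\}\le\theta_se^{-B/3}$. Therefore

$$
E\sum_sk_s\mathbf 1\{k_s>2B\}\le M\tau+Me^{-B/3}. \tag{A.7}
$$

Averaged over the $2B$ values of $\kappa$, the mean of $B\kappa m_\kappa$ is at most half of this.

Outside $V$ we have $(\Pi k)_s=k_s$. There, the states with $\theta_s>B$ contribute at most the sum of their variances, which is at most $M\tau$. For the other states $(k_s-\theta_s)^2\le Mk_s$, so they contribute at most $M^2e^{-B/3}$.

By Eq. (A.1), $B\,E\mathcal E=O(M^{11/12})$. With the norm now taken over all states, we obtain

$$
E\|\Pi f-p\|^2\le2R^\circ+O\big((\tau+M^{-1/12})/M\big).
$$

The right-hand side is $O(1/M)$. Finally, $N\le\sqrt{2M}+1$ and $E\|f\|^2\le\tau^2+2M^{-5/6}$, so Eq. (2) gives

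$$
\big(E\|\hat p-\Pi f\|^2\big)^{1/2}=O\big(M^{-1/2}(\tau+M^{-1/4})\big). \tag{A.8}
$$

The triangle inequality completes the proof of Theorem 2. ∎

For comparison, estimate $\theta_s$ by $k_s$ outside $V$, and on $V$ by the truncated Good–Turing formula $\varphi(j)=\min\{8B,(j+1)m_{j+1}/m_j\}$, with $\varphi(j)=8B$ if $m_j=0$. This function minimises $\|\varphi\|^2-2\sum_{j<\kappa}\varphi(j)(j+1)m_{j+1}$ among those with values in $[0,8B]$. By Eq. (A.3), on $G$ its error on $V$ is at most $\|\theta-t\|^2+O(\Delta)$. The same expected values give the inequality of Theorem 2 with factor one.

## Appendix B. Comparison between selection by evidence and raw frequencies

Write $(x)_n=x(x+1)\cdots(x+n-1)$. The evidence of a partition of the sampled states is [1]

$$
P\{\hat s|\mathcal Q\}=\frac1{(aN)_M}\prod_q\frac{(a)_{K_q}}{n_q^{K_q}} .
$$

It is an average of the likelihood, so it is at most the maximum likelihood $\prod_s(\Pi f)_s^{k_s}$. For the frequency partition we use

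$$
(a)_K\ge\frac{a\,K!}{M}\quad(1\le K\le M),\qquad(x)_M\le M!\,(M+1)^x,\qquad\frac{\prod_qK_q!}{M!}\ge\prod_q\Big(\frac{K_q}M\Big)^{K_q}.
$$

Since $N\le\sqrt{2M}$, its evidence is at least $e^{-O(\sqrt M\log M)}\prod_sf_s^{k_s}$. A partition with at least this evidence therefore satisfies

$$
D(f\|\Pi f)=O(M^{-1/2}\log M).
$$

The divergence dominates $\sum_s\big(\sqrt{f_s}-\sqrt{(\Pi f)_s}\big)^2$, so $\|f-\Pi f\|^2\le4\max_sf_s\cdot D(f\|\Pi f)$. For $\tau=0$, Eq. (A.7) gives $E\max_sf_s=O(M^{-5/6})$. Hence $E\|f-\Pi f\|^2=O(M^{-4/3}\log M)$.

Eq. (A.8) applies here too, so $E\|\hat p-f\|^2=o(1/M)$. Proposition 3 follows, because $E\|f-p\|^2=(1-\|p\|^2)/M$ and $\|p\|^2\le M^{-5/6}$. ∎

## Appendix C. The least regret of a parsimonious rule

**Lower bound.** Let $c=1/\log L$. Draw $p$ from the symmetric Dirichlet distribution whose parameters add up to $M(1-c)/c$. The posterior mean $\bar p=cf+(1-c)\pi$ is constant on the sets of $\mathcal K$. The average regret is therefore at least

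$$
E\big[D(p\|\hat p)-D(p\|\bar p)\big]=E\,D(\bar p\|\hat p).
$$

We bound $D(\bar p\|\hat p)$ for every sample and every parsimonious partition.

Let $\epsilon=L^2e^{-L}$, and call a set and its states *dilute* if $K_q+a\le\epsilon n_q$. Dilute states have $\hat p_s\le\epsilon/M$. Since $N\le2M$, the number of other states is at most $(M+aN)/\epsilon\le(1+2a)S/L^2$.

Let $uM$ be the number of observations in dilute sets, and put $y=u+1/L$. There are at most $yM$ dilute sets, so

$$
\hat p(\text{dilute states})\le(1+a)y. \tag{C.1}
$$

Let $X_1$ be the unsampled dilute states, $X_2$ the sampled dilute states and $X_3$ the rest. With $x_i=\bar p(X_i)$,

$$
x_1\ge1-c-O(L^{-2}),\qquad x_2\ge cu,\qquad\hat p(X_2)\le\epsilon u,\qquad x_3=o(1).
$$

Put $b=c\log(c/\epsilon)=(1+o(1))L/\log L$. Grouping states cannot increase the divergence, so

$$
D(\bar p\|\hat p)\ge x_1\log\frac{x_1}{(1+a)y}+bu+x_3\log x_3=x_1\log\frac{x_1}{(1+a)y}+by-o(1).
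$$

The minimum over $y>0$ is at $y=x_1/b$, which gives

$$
D(\bar p\|\hat p)\ge x_1\Big(1+\log\frac b{1+a}\Big)-o(1).
$$

The bracket is $(1+o(1))\log L$, and $1-x_1\le(1+o(1))/\log L$. The right-hand side is thus at least $\log[b/(1+a)]-o(1)$, as required.

**Upper bound.** Put

$$
v=\frac{\log L-2\log\log L}{L},\qquad\rho=\log\frac1{(1+a)v}=\log\frac L{(1+a)\log L}+o(1),
$$

and let $n=\lfloor vm_1\rfloor$. If $n=0$, choose $\mathcal K$. Otherwise pick uniformly at random a set $X$ of $n$ states seen once. Divide the unsampled states into $n$ groups of sizes as equal as possible, and add one state of $X$ to each. Leave all other states grouped by frequency. This rule is parsimonious, and $N\le vM+\sqrt{2M}+1=o(M)$.

Let $z=\max\{a,(1+a)n\}$. Each new set has at most $S/n+1=(1+o(1))S/n$ states. So the unsampled states and those of $X$ have $\hat p_s\ge(1-o(1))z/(MS)$. All others have $\hat p_s\ge(1-o(1))k_s/M$. As $m_0\ge S-M$,

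$$
\sum_sp_s\log\frac{p^\circ_s}{\hat p_s}\le P_0\log\frac{MP_0}z+\sum_{k\ge1}P_k\log\frac{MP_k}{km_k}+p(X)\log\frac Sz+o(1). \tag{C.2}
$$

The regret is the mean of the left-hand side. We bound the three terms on the right, uniformly in $p$.

*First term.* The events $\{k_s=0\}$ are negatively correlated, so $\operatorname{Var}P_0\le\sum_sp_s^2(1-p_s)^M\le1/M$. The Efron–Stein inequality gives $\operatorname{Var}m_1=O(M)$. The means of $P_0$ and $m_1/M$ differ by $\sum_sp_s^2(1-p_s)^{M-1}\le1/M$. Hence $|P_0-m_1/M|\le M^{-1/4}$, except with probability $O(M^{-1/2})$.

The term never exceeds $P_0\log(M/a)$. So the exceptional event and the event $P_0\le M^{-1/8}$ contribute at most $o(1)$. In the remaining case $vm_1\to\infty$, because $v\ge M^{-1/2}$, and $z=(1+o(1))(1+a)vMP_0$. The mean of the first term is therefore at most $\rho\,EP_0+o(1)$.

*Second term.* The log-sum inequality and $\log x\le x/e$ give, for $k\ge1$,

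$$
P_k\log\frac{MP_k}{km_k}\le\sum_{s:\,k_s=k}p_s\log\frac{Mp_s}k\le\sum_{s:\,k_s=k}p_s\frac{Mp_s}{k+1}\equiv Y_k .
$$

Moreover $\frac{Mp_s}{k+1}P\{k_s=k\}\le P\{\mathrm{Bin}(M+1,p_s)=k+1\}$. Summing over $k\ge1$,

$$
E\sum_{k\ge1}Y_k\le\sum_sp_sP\{\mathrm{Bin}(M+1,p_s)\ge2\}\le\sum_sp_sP\{k_s\ge1\}=1-EP_0 .
$$

*Third term.* It vanishes if $n=0$. Otherwise, given the sample, $p(X)$ has mean $P_1n/m_1$. We have $z\ge n$, and $x\log(S/x)$ increases for $x\le S/e$. So the conditional mean of the term is at most

$$
vP_1\log\frac S{vm_1}=vP_1\Big(L+\log\frac1v+\log\frac1{P_1}+\log\frac{MP_1}{m_1}\Big)\le vLP_1+v\Big(\log\frac1v+1+Y_1\Big).
$$

Its mean is at most $vL(1-EP_0)+o(1)$.

Altogether, $r(p)\le\rho\,EP_0+(1+vL)(1-EP_0)+o(1)$. For large $L$ we have $1+vL\le\rho$, so $r(p)\le\rho+o(1)$. This proves Theorem 4. ∎

## Appendix D. Properties of the distribution with two levels

Write $\eta=1/e$. The heavy states have total probability $\eta+o(1)$. For large $M$, each light state has probability between $1/(2S)$ and $1/S$. Also

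$$
Le^{-T}=(\log L)^{-1/2},\qquad LTe^{-T}\ge(\log L)^{1/2}.
$$

**The oracle.** Light states have $p^\circ_s\ge p_s$, so their terms in $D(p\|p^\circ)$ are not positive. Every state has $\log(p_s/p_s^\circ)\le\log(2S)=O(L)$. The unsampled heavy states have expected weight at most $e^{-T}$, so they contribute $O(Le^{-T})$.

Except with probability at most $M^2/S=1/M$, no light state is seen twice, and then $p^\circ_s=p_s$ whenever $k_s\ge2$. These states contribute $O(L/M)$ on average.

Let $Y$ be the weight of the heavy states seen once, so that $EY=(\eta+o(1))Te^{-T}$. They have $p_s^\circ\ge Y/M$, and contribute at most $Y\log(T/Y)\le\sqrt{TY}$. The mean of this is $O(Te^{-T/2})$. Hence $E\,D(p\|p^\circ)\to0$.

**Reduction to typical samples.** Label the states uniformly at random. Given the sample and the numbers $P_k$, states of equal frequency are exchangeable, so the conditional mean of $p$ is $p^\circ$. By convexity, the loss of a rule averaged over labellings is at least $E\,D(p^\circ\|\hat p)$. It is enough to bound this divergence for all partitions, on an event whose probability tends to one.

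Let $W=\{s:k_s\ge2\}$. With probability tending to one, all states of $W$ are heavy and

$$
P_0=1-\eta+o(1),\qquad p(W)=\eta+o(1),\qquad f(W)=\eta+o(1),
$$

$$
P_1\ge\tfrac14Te^{-T},\qquad\sum_{s\in W}k_s^2\le MT^2 .
$$

The first two relations hold because the sampled light states have weight at most $M/S$, and the heavy states outside $W$ have expected weight $O(Te^{-T})$. The third follows from the law of large numbers, since there are only $o(M)$ heavy states. For the fourth, the number of heavy states seen once has mean $(\eta+o(1))Me^{-T}\gg\sqrt M$, and variance $O(M)$ by the Efron–Stein inequality. The last follows from Markov's inequality, since the sum over all heavy states has mean $O(MT)$.

**Few observations can be diluted.** Fix a constant $D_0$, a typical sample, and a partition with $D(p^\circ\|\hat p)\le D_0$. Now call a set and its states dilute if $\hat p_s\le M^{-2}$. At most $M^2=S/M$ states are not dilute. So the set $X$ of unsampled dilute states has

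$$
p^\circ(X)=1-\eta+o(1).
$$

All terms of the sum

$$
D(p^\circ\|\hat p)=\sum_s\big[p_s^\circ\log(p_s^\circ/\hat p_s)-p_s^\circ+\hat p_s\big]
$$

are non-negative. A sampled state has $p^\circ_s\ge Te^{-T}/(4M)$. If it is dilute, its term is at least $p_s^\circ L/4$ for large $M$. The sampled dilute states thus have total weight at most $4D_0/L$ under $p^\circ$.

It follows that at most $16D_0M/\sqrt{\log L}$ of the states seen once are dilute. Likewise, at most $4D_0M/(LT)$ states of $W$ are dilute. By the Cauchy–Schwarz inequality, the latter carry at most $2M\sqrt{D_0T/L}$ observations. Hence the dilute sets contain $o(M)$ observations.

**Parsimonious partitions.** The count that gave Eq. (C.1) now gives $\hat p(X)=o(1)$. Since $p^\circ(X)\to1-\eta$, this contradicts $D(p^\circ\|\hat p)\le D_0$ for large $M$. As $D_0$ is arbitrary, the least divergence over parsimonious partitions tends to infinity.

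**Arbitrary partitions.** Take $D_0=1$, since a larger divergence already exceeds $1/e$. Put $Z=M+aN$ and $x=\hat p(X)$. The sets that are not dilute contain $(1-o(1))M$ observations, so $1-x\ge(1-o(1))M/Z$.

Within each set, the states of $W$ have the largest frequencies, so averaging cannot increase their total count. Since $|W|=o(M)$,

$$
\hat p(W)\le\frac{Mf(W)+a|W|}{Z}\le(\eta+o(1))(1-x).
$$

Group the states into $X$, $W$ and the rest. The rest has weight $o(1)$ under $p^\circ$, so its term is at least $-o(1)$. Therefore

$$
D(p^\circ\|\hat p)\ge p^\circ(X)\log\frac{p^\circ(X)}x+p^\circ(W)\log\frac{p^\circ(W)}{1-x}+\eta\log\frac1\eta-o(1).
$$

By the log-sum inequality, the first two terms add up to at least $-o(1)$, because $p^\circ(X)+p^\circ(W)\to1$. What remains is $1/e-o(1)$, which proves Theorem 5. ∎
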